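\documentclass[letterpaper,12pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\bal}{\boldsymbol{\alpha}}
\newcommand{\mub}{\overline{\mu}}
\newcommand{\mud}{\overline{\mu'}}

\title{A Short Proof of Identification in Nonparametric Panel Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent
This paper gives a short proof of the identification theorem of Athey and Imbens (2025). The theorem says that matching units on their cross moments with third units selects only units with similar conditional mean functions, and selects a growing number of them. The proof combines the intermediate value theorem with Chebyshev's inequality for a single third unit. It needs no covering of the latent space, no nearest neighbors as proxies, and no uniform approximation of the matching criterion. It delivers both parts of the theorem at the original sample size thresholds. We make explicit two conditions that the original proof uses, and show that the theorem is false if either is dropped.

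\section{Introduction}

Many recent methods for panel data impute an outcome for one unit by averaging over other units that resemble it. When the relevant characteristics are unobserved, resemblance has to be inferred from the outcomes themselves. Athey and Imbens \cite{AI25} show how to do so in the nonparametric factor model
\begin{equation}\label{eq:model}
Y_{it}=g(\alpha_i,\beta_t,\varepsilon_{it}),\hskip3cm \textbf{(NFM)}
\end{equation}
where $g$ is unknown and none of its arguments is observed. They match unit $j$ to unit $i$ if the time average of $(Y_{it}-Y_{jt})Y_{kt}$ is small for every third unit $k$. Their Theorem~1, on which their treatment effect and decomposition analyses rest, has two parts. Matched units have similar conditional mean functions with high probability, and the number of matches diverges.

In this paper we give a simpler proof of that theorem. The starting point is that a match requires the agreement of all third units, so one third unit is enough to reject it. The conditional expectation of $(Y_{it}-Y_{jt})Y_{kt}$ is a Lipschitz function of $\alpha_k$. If $i$ and $j$ are dissimilar, the range of this function is too long to fit inside a narrow band around zero, and so a fixed fraction of the population lies outside the band. We take the first such unit in the sample and apply Chebyshev's inequality to it. The same inequality shows that the expected number of close units that fail to be matched stays bounded, which gives the second part.

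The statement of the theorem needs some care. The proof in \cite{AI25} treats the $\alpha_i$ as uniform on $[0,1]$, and treats time averages as having variance of order $1/T$. Neither property follows from the assumptions listed there, and the theorem fails if either is omitted. We therefore state both as assumptions. We also show what the same argument yields without them.

\section{Related Literature}

Three lines of work are relevant. The first concerns graphon estimation. The matching criterion is due to Zhang, Levina and Zhu \cite{ZLZ17}, whose Section~2.2 contains the simplest earlier argument for it that we know. They write the squared distance between two mean functions as a difference of two inner products, which is identity (\ref{eq:identity}) below. They then find a close neighbor for each of the two units, substitute the neighbors into the inner products, and bound the substitution errors. Finally the maximum of the inner products over all third units is replaced by its sample counterpart. We keep the identity and dispense with the remaining steps.

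The second line applies this criterion to panels. The proof in \cite{AI25} partitions $[0,1]$ and passes through two intermediate matching sets, three probabilistic lemmas and three high-probability events. It contains no argument for the second part of the theorem. Deaner, Hsiang and Zeleneev \cite{DHZ26} bound a population version of the criterion below by half the squared distance, and then estimate that version by the sample criterion. Feng \cite{Fen26} works with a uniform approximation of the sample criterion by a noise-free one, and Zhang \cite{Zha26} extends the approach to dynamic models. These last three papers obtain convergence rates, which we do not pursue.

The third line is the work on the similarity distance of Lov\'asz and Szegedy \cite{LS10,Lov12}. Closest to us is Auerbach \cite[Lemmas 1 and A1]{Aue22}, whose bounds imply that two dissimilar agents in a network are told apart by a positive fraction of third agents. We borrow that idea. Auerbach combines it with uniform convergence of a sample distance. What we add is to read the fraction off the range of a function, and to use just one member of it.

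\section{Set Up}

We observe an $N\times T$ matrix of outcomes $Y_{it}$, which in the causal application are the control outcomes. The first three assumptions describe the model of \cite{AI25}.

\begin{assumption}\label{a:model}{\sc (Factor Model)}\\
The outcomes satisfy (\ref{eq:model}), with finite dimensional components. The families $\{\alpha_i\}$, $\{\beta_t\}$ and $\{\varepsilon_{it}\}$ are mutually independent. The $\alpha_i$ are independent and identically distributed, and $\{\beta_t\}$ is stationary. The sequences $\{\varepsilon_{it}\}_t$ are stationary and independent across units, with a common marginal distribution.
\end{assumption}

\begin{remark}
We have spelled out that distributions are common across units and that different units have independent errors. In \cite{AI25} these properties are implicit in the use of a single conditional mean function and in the calculation of cross moments.
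\end{remark}

\begin{assumption}\label{a:seq}{\sc (Sequence of Panels)}\\
The dimensions $N=N_m$ and $T=T_m$ tend to infinity with $m$, while $g$ and the distributions of the components stay fixed.
\end{assumption}

\begin{assumption}\label{a:smooth}{\sc (Smoothness)}\\
On its convex domain, $g$ is bounded and has bounded continuous first derivatives.
\end{assumption}

Let $\mu(a,b)\equiv\E[g(a,b,\varepsilon_{it})]$ be the conditional mean function. As in \cite{AI25}, the positive constants $C_Y$, $\mub$ and $\mud$ bound the absolute values of $g$, of $\mu$, and of the first derivatives of $\mu$. We write $\bal=(\alpha_1,\ldots,\alpha_N)$, and $\E_\beta$ for integration over the marginal distribution of $\beta_t$.

The next two assumptions appear in the proofs of \cite{AI25}, though not in the statement of the theorem.

\begin{assumption}\label{a:unif}{\sc (Uniform Unit Components)}\\
The $\alpha_i$ are uniformly distributed on $[0,1]$.
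\end{assumption}

\begin{assumption}\label{a:var}{\sc (Weak Serial Dependence)}\\
There is a constant $V$ such that, for all $T$ and all $i\neq k$,
\[
\mathrm{Var}\biggl(\frac1T\sum_{t=1}^T Y_{it}Y_{kt}\,\biggm|\,\bal\biggr)\leq \frac VT .
\]
\end{assumption}

\begin{remark}\label{r:implicit}
Assumption \ref{a:unif} enters the proof of Lemma A2 in \cite{AI25}, where the probability of an interval is taken to be its length. Assumption \ref{a:var}, with $V=C_Y^2$, is the basis for the Chebyshev bounds in their Lemmas A3 and A4. Examples \ref{e:serial} and \ref{e:law} in the Appendix show that neither can simply be dropped.
\end{remark}

\begin{remark}
If periods are independent, Assumption \ref{a:var} holds with $V=C_Y^4$, and hence with $V=C_Y^2$ when $C_Y\leq1$. Example \ref{e:scale} shows that $C_Y^2$ will not do in general. Autocorrelation is allowed: one may take for $V$ any bound on the sum, over all leads and lags, of the absolute conditional autocovariances of $Y_{it}Y_{kt}$.
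\end{remark}

\section{Identification of the Conditional Means}

The distance between units $i$ and $j$ that we would like to control is
\[
D_{ij}\equiv\E_\beta\Bigl[\bigl\{\mu(\alpha_i,\beta)-\mu(\alpha_j,\beta)\bigr\}^2\Bigr].
\]
For a given pair $(i,j)$, which we suppress in the notation, define the statistic associated with a third unit $k$ and its population counterpart,
\[
Z_k\equiv\frac1T\sum_{t=1}^T(Y_{it}-Y_{jt})Y_{kt},
\qquad
\phi(a)\equiv\E_\beta\Bigl[\bigl\{\mu(\alpha_i,\beta)-\mu(\alpha_j,\beta)\bigr\}\mu(a,\beta)\Bigr].
\]
By linearity,
\begin{equation}\label{eq:identity}
\phi(\alpha_i)-\phi(\alpha_j)=D_{ij}.
\end{equation}
Fix a tolerance $\xi>0$ and let
\[
\delta\equiv\frac{\xi}{16\,\mud\,\mub},
\qquad
S\equiv\bigl\{a:\ |\phi(a)|>\xi/4\bigr\}.
\]
We call a unit $k\neq i,j$ with $\alpha_k\in S$ a \emph{witness} for the pair. We begin with a population result: dissimilar pairs have many potential witnesses.

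\begin{lemma}\label{l:witness}
Suppose Assumptions \ref{a:model}, \ref{a:smooth} and \ref{a:unif} hold. If $D_{ij}>\xi$, then $\delta<1/8$ and the set $S\subset[0,1]$ has length at least $4\delta$.
\end{lemma}

Witnesses cannot be recognized from the data. They need not be, because the matching set of \cite{AI25} consults every third unit:
\[
\J_{m,\nu}(i)\equiv\Bigl\{j\leq N_m:\ \max_{k\neq i,j}|Z_k|\leq\nu\Bigr\}.
\]

\begin{theorem}\label{t:main}
Suppose Assumptions \ref{a:model}--\ref{a:var} hold. Let $\xi,\epsilon>0$ and suppose that
\begin{equation}\label{eq:thresholds}
N_m\geq\frac{\ln(\epsilon\delta)}{\ln(1-\delta)}
\qquad\text{and}\qquad
T_m\geq\frac{256\,N_m^2\,V}{\epsilon^2\xi^2},
\end{equation}
where $\delta<1$ so that the first threshold is defined. Then $(i)$
\[
\pr\Bigl(D_{ij}>\xi\ \text{for some $i$ and some $j\in\J_{m,\xi/8}(i)$}\Bigr)<\epsilon,
\]
and $(ii)$ along any sequence satisfying (\ref{eq:thresholds}), the cardinality of $\J_{m,\xi/8}(i)$ diverges in probability for every $i$. In fact,
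\[
\pr\bigl(|\J_{m,\xi/8}(i)|\geq\delta N_m/2\bigr)\longrightarrow1 .
\]
\end{theorem}

\begin{remark}
With $V=C_Y^2$, as in Remark \ref{r:implicit}, the matching set and both thresholds are exactly those of Theorem~1 in \cite{AI25}. Part $(i)$ is written there for one matched pair. The version here holds for all pairs at once, so $j$ may be selected using the data. The bound also holds for a fixed pair conditionally on being matched; see Remark \ref{r:cond}.
\end{remark}

\begin{remark}
For a single pair $i\neq j$, any $T$, and $\delta<1/8$, the proof gives
\[
\pr\bigl(D_{ij}>\xi,\ j\in\J_{m,\xi/8}(i)\bigr)\leq(1-4\delta)^{N-2}+\frac{256\,V}{T\xi^2}.
\]
Either there is no witness, or the first witness has an inaccurate statistic. The second term does not involve $N$, because the accuracy of the other $N-3$ statistics is irrelevant.
\end{remark}

\section{General Unit and Time Components}

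Assumption \ref{a:model} permits vector-valued unit components with any distribution, and arbitrarily slow decay of serial dependence. The explicit thresholds cannot survive at this level of generality, but the argument carries over.

\begin{theorem}\label{t:general}
Suppose Assumptions \ref{a:model}--\ref{a:smooth} hold, and let $\xi,\epsilon>0$.\\
$(a)$ Under Assumption \ref{a:var}, both parts of Theorem \ref{t:main} hold with the threshold for $N_m$ replaced by some finite $N_0$, and with $\delta$ in part $(ii)$ replaced by some $q>0$. These two constants depend on the model, $\xi$ and $\epsilon$. The threshold for $T_m$ is unchanged.\\
$(b)$ Suppose instead that the sequences $\{\varepsilon_{it}\}_t$ have the same law for all $i$ and that $\{(\beta_t,\varepsilon_{1t},\varepsilon_{2t})\}_t$ is ergodic. Then for fixed $i\neq j$, and at any relative rate of growth of $N_m$ and $T_m$,
\[
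\pr\bigl(D_{ij}>\xi,\ j\in\J_{m,\xi/8}(i)\bigr)\longrightarrow0 .
\]
\end{theorem}

\section{Conclusion}

The identification theorem of Athey and Imbens can be proved without showing that the matching criterion estimates anything. A dissimilar pair has many potential witnesses, and one of them is enough to reject the match.

This argument recovers the original thresholds and shows that a positive fraction of all units is matched. It also isolates the role of each condition: the distribution of the unit components determines how common witnesses and close units are, and the serial dependence determines how reliable a single statistic is.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

\section{Proofs and Additional Results}

Throughout we write $\J(i)$ for $\J_{m,\xi/8}(i)$.

\medskip
\noindent{\sc Proof of Lemma \ref{l:witness}:}
The function $\phi$ is Lipschitz on $[0,1]$ with constant $L=2\,\mub\,\mud=\xi/(8\delta)$. By (\ref{eq:identity}) and the intermediate value theorem, its range contains an interval of length greater than $\xi$. Hence $L>\xi$, that is, $\delta<1/8$. The part of this interval outside $[-\xi/4,\xi/4]$ has length greater than $\xi/2$ and lies in $\phi(S)$. Since $\phi$ stretches lengths by a factor of at most $L$, the length of $S$ is at least $\xi/(2L)=4\delta$. $\square$

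\medskip
\noindent{\sc Proof of Theorem \ref{t:main}:}
Let $i,j,k$ be distinct. Given $\bal$, the statistic $Z_k$ has mean $\phi(\alpha_k)$, because different units have independent errors. It is a difference of two averages with variance at most $V/T$ each, so its variance is at most $4V/T$. By Chebyshev's inequality and (\ref{eq:thresholds}),
\begin{equation}\label{eq:cheb}
\pr\bigl(|Z_k-\phi(\alpha_k)|>s\bigm|\bal\bigr)\leq\frac{4V}{Ts^2}\leq\Bigl(\frac{\epsilon\,\xi}{8Ns}\Bigr)^2,\qquad s>0.
\end{equation}

$(i)$ We may assume $\epsilon\leq1$ and, by Lemma \ref{l:witness}, $\delta<1/8$. Condition on values of $\alpha_i,\alpha_j$ with $D_{ij}>\xi$. By Lemma \ref{l:witness}, the probability that there is no witness is at most $(1-4\delta)^{N-2}$. If there is a witness, let $k$ be the first one. Then $j\in\J(i)$ forces $|Z_k-\phi(\alpha_k)|>\xi/8$. Since $k$ is a function of $\bal$, we may apply (\ref{eq:cheb}) to it, and
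\begin{equation}\label{eq:pair}
\pr\bigl(j\in\J(i)\bigm|\alpha_i,\alpha_j\bigr)\leq(1-4\delta)^{N-2}+\epsilon^2/N^2 .
\end{equation}
The threshold for $N$ says that $(1-\delta)^N\leq\epsilon\delta$. In particular $1-N\delta\leq\delta$, so $N\geq8$. Using $1-4\delta\leq(1-\delta)^4$, and $x^2e^{-x}<1$ for $x\geq0$,
\[
(1-4\delta)^{N-2}\leq(1-\delta)^{3N}\leq\epsilon^2\delta^2e^{-N\delta}<\epsilon^2/N^2 .
\]
Thus each pair is both dissimilar and matched with probability less than $2\epsilon^2/N^2$. This event is symmetric in $i$ and $j$, and there are fewer than $N^2/2$ unordered pairs. The total probability is less than $\epsilon^2\leq\epsilon$.

$(ii)$ Call $j\neq i$ \emph{close} if $|\alpha_j-\alpha_i|\leq\delta$. In that case $|\phi|\leq\mub\,\mud\,\delta=\xi/16$ everywhere, so $j\notin\J(i)$ forces $|Z_k-\phi(\alpha_k)|>\xi/16$ for some $k$. By (\ref{eq:cheb}) this has probability at most $4\epsilon^2/N$ given $\bal$. The expected number of close units missing from $\J(i)$ is therefore at most $4\epsilon^2$. Given $\alpha_i$, the number of close units is binomial, with $N-1$ trials and success probability at least $\delta$. By the law of large numbers and Markov's inequality, with probability tending to one at least $3\delta N/4$ units are close and at most $\delta N/4$ of them are missing. $\square$

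\medskip
This completes the proof of the main result. Nothing below is needed for it.

\begin{remark}\label{r:cond}
The same bounds give $\pr(D_{ij}>\xi\mid\alpha_i,\,j\in\J(i))<\epsilon$ for fixed $i\neq j$. As before we may assume $\epsilon\leq1$ and $\delta<1/8$, so that $N\geq8$ and $N\delta>7/8$. The proof of $(ii)$ shows that $\pr(j\in\J(i)\mid\alpha_i)\geq\delta(1-4\epsilon^2/N)\geq\delta/2$. By the proof of $(i)$, the conditional probability is then at most $4\epsilon^2/(\delta N^2)<4\epsilon^2/7$.
\end{remark}

\noindent{\sc Proof of Theorem \ref{t:general}:}
We first replace Lemma \ref{l:witness}. The functions $\mu(a,\cdot)$ are uniformly bounded and uniformly Lipschitz. By the Arzel\`a--Ascoli theorem every sequence of them has a pointwise convergent subsequence, so by bounded convergence they form a totally bounded set for the seminorm $\E_\beta|\cdot|$. We can therefore split the values of $a$ into finitely many Borel cells, within each of which
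\[
\E_\beta|\mu(a,\beta)-\mu(a',\beta)|\leq\xi/(16\,\mub).
\]
Let $q$ be the smallest positive probability of a cell. Almost surely every $\alpha_i$ lies in a cell of probability at least $q$. If $D_{ij}>\xi$, then by (\ref{eq:identity}) one of $|\phi(\alpha_i)|$ and $|\phi(\alpha_j)|$ exceeds $\xi/2$. As $\phi$ varies by at most $\xi/8$ within a cell, $S$ contains the corresponding cell and has probability at least $q$.

$(a)$ Inequality (\ref{eq:pair}) now holds with $q$ in place of $4\delta$. Part $(i)$ follows on choosing $N_0$ so that $(1-q)^{N-2}<\epsilon^2/N^2$ for all $N\geq N_0$. For part $(ii)$, call $j$ close if $\alpha_j$ lies in the cell of $\alpha_i$. Then again $|\phi|\leq\xi/16$, and the rest is unchanged.

$(b)$ Let $r_T(\alpha_i,\alpha_j,\alpha_k)$ be the left side of (\ref{eq:cheb}) at $s=\xi/8$. The function $r_T$ depends on neither $k$ nor $N$, and it tends to zero pointwise by the ergodic theorem. Condition on $\alpha_i,\alpha_j$ with $D_{ij}>\xi$. Given that a witness exists, the component of the first witness has the law $P_S$ of a unit component conditioned to lie in $S$. Hence
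\[
\pr\bigl(j\in\J(i)\bigm|\alpha_i,\alpha_j\bigr)\leq(1-q)^{N-2}+\int r_T(\alpha_i,\alpha_j,a)\,dP_S(a).
\]
Bounded convergence, first in $a$ and then in $(\alpha_i,\alpha_j)$, gives the result. $\square$

\medskip
The following examples satisfy Assumptions \ref{a:model}--\ref{a:smooth}. Call $N$ and $T$ \emph{admissible} if they meet the thresholds printed in \cite{AI25}, namely (\ref{eq:thresholds}) with $C_Y^2$ in place of $V$. Each example has admissible $N$ and $T$ with $\pr(D_{12}>\xi,\ 2\in\J(1))\geq\epsilon$, so that part $(i)$ fails even for one fixed pair.

\begin{example}\label{e:serial}
\emph{Stationarity is not enough.} Let $g=\alpha\beta$ on $[0,1]^2$, with $\alpha_i$ uniform. Let $\beta_t=\beta_1$ for all $t$, with $\beta_1$ uniform on $\{0,1\}$, and take $\xi=\epsilon=1/8$. Then $D_{12}=(\alpha_1-\alpha_2)^2/2$ exceeds $\xi$ with probability $1/4$. Independently, $\beta_1=0$ with probability $1/2$, in which case all outcomes vanish and all units are matched. The probability in question is at least $1/8$ for all $N$ and $T$.
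\end{example}

\begin{example}\label{e:scale}
\emph{The constant $C_Y^2$ cannot always stand in for $V$.} In Example \ref{e:serial}, make the $\beta_t$ independent and take $g=c\,\alpha\beta$ and $\xi=c^2/8$. With $C_Y=\mub=\mud=c$, the threshold for $N$ does not depend on $c$, and the printed threshold for $T$ is $2^{14}N^2/(\epsilon c)^2$. Fix an admissible $N$. For large $c$ the value $T=1$ is admissible, and the probability is again at least $1/8$.
\end{example}

\begin{example}\label{e:law}
\emph{The threshold for $N$ must depend on the distribution of $\alpha_i$.} Let $M$ be a power of two, and let $H$ be an $M\times M$ matrix with entries $\pm1$ and orthogonal rows. Let the $\alpha_i$ and $\beta_t$ be independent and uniform on $\{1,\ldots,M\}$, and set
\[
g(a,b,\varepsilon)=\sum_{r,s}H_{rs}\,\psi(a-r)\,\psi(b-s),
\qquad
\psi(x)=\cos^2(\pi x)\,\mathbf 1\{|x|\leq1/2\}.
\]
For every $M$ we may take $C_Y=\mub=V=1$ and $\mud=\pi$. Let $\xi=1$ and $\epsilon=1/2$, and fix admissible $N$ and $T$. As $M\to\infty$, the $\alpha_i$ are all distinct with probability tending to one. On that event $D_{12}=2$ and $\phi(\alpha_k)=0$ for all $k\geq3$, so by (\ref{eq:cheb}) units $1$ and $2$ are matched with conditional probability at least $1-\epsilon^2/N>3/4$.
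\end{example}

\begin{thebibliography}{DHZ26}

\bibitem[AI25]{AI25}
S. Athey and G. Imbens.
Identification of average treatment effects in nonparametric panel models.
arXiv:2503.19873, 2025.

\bibitem[Aue22]{Aue22}
E. Auerbach.
Identification and estimation of a partially linear regression model using network data.
\emph{Econometrica}, 90(1):347--365, 2022. Lemma numbers refer to arXiv:1903.09679.

\bibitem[DHZ26]{DHZ26}
B. Deaner, C.-W. Hsiang, and A. Zeleneev.
Simple specification-free causal inference in large panels.
arXiv:2503.20769, version of September 2026.

\bibitem[Fen26]{Fen26}
Y. Feng.
Optimal estimation of large-dimensional nonlinear factor models.
arXiv:2311.07243, version of September 2026.

\bibitem[Lov12]{Lov12}
L. Lov\'asz.
\emph{Large Networks and Graph Limits}.
American Mathematical Society, 2012.

\bibitem[LS10]{LS10}
L. Lov\'asz and B. Szegedy.
Regularity partitions and the topology of graphons.
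In \emph{An Irregular Mind}, pages 415--446. Springer, 2010.

\bibitem[Zha26]{Zha26}
W. Zhang.
Causal inference under dynamic selection and latent heterogeneity.
arXiv:2609.17170, 2026.

\bibitem[ZLZ17]{ZLZ17}
Y. Zhang, E. Levina, and J. Zhu.
Estimating network edge probabilities by neighbourhood smoothing.
\emph{Biometrika}, 104(4):771--783, 2017.

\end{thebibliography}

\end{document}
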